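# Asymptotics of sample path optimization of acyclic queueing networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimization problems in which the mean steady state sojourn time of a queueing network is replaced by its average over the first $N$ customers. The networks are stable, acyclic and of fork-join type, with bounded i.i.d. inputs and service times affine in the decision vector. We prove a large deviations principle with speed $\sqrt N$ for the whole average function. If the inputs take finitely many values and the feasible set is a polytope, then for almost every linear cost the true solution is sharp and is eventually found exactly, although the objective can be nondifferentiable on a dense set. Under a nondegeneracy condition we compute the exponent, on the scale $\sqrt N$, of the probability of missing a sharp solution. It is finite whenever some feasible point shortens all service times, so the exponential rate known for two-stage programs fails. Truncating the memory of the simulation restores that rate. Finally we classify all interior solutions for a single server with deterministic service, bounded lattice interarrival times, and a linear or positively curved cost. For a curved cost, asymptotic normality at an irrational solution is equivalent to an explicit condition on its continued fraction.

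## 1 Introduction

A queueing system is to be designed by choosing a vector $x$ from a set $S\subset\mathbb R^m$. With $f(x)$ the mean steady state sojourn time and $\psi(x)$ a deterministic cost, the *true* problem is

$$\operatorname*{Min}_{x\in S}\ F(x):=f(x)+\psi(x). \tag{1.1}$$

As a rule $f$ has no closed form. Sample path optimization [16, 17] simulates one run, with the same random inputs for all $x$, and solves the *approximating* problem

$$\operatorname*{Min}_{x\in S}\ \hat F_N(x):=\hat f_N(x)+\psi(x),\qquad \hat f_N(x):=N^{-1}\sum_{n=1}^N G_n(x). \tag{1.2}$$

Here $G_n(x)$ is the sojourn time of customer $n$. We write $x_0$ for an optimal solution of (1.1), and $\hat x_N$ for any measurable choice of an optimal solution of (1.2).

Our systems are the acyclic fork-join networks of [4]. Stations $1,\dots,J$ are the nodes of an acyclic directed graph, and the network starts empty. Customer $n$ arrives at time $T_n=Y_1+\dots+Y_n$. After arrival it begins service at station $j$ as soon as it has left all predecessors of $j$ and customer $n-1$ has left $j$. This service takes time $Z^j_n(x)=(U^j_n)^Tx+V^j_n$. The sojourn ends when the customer has left every station.

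Collect the inputs in the vector $\xi_n=(Y_n,(U_n^j,V_n^j)_{j\le J})$, and write

$$Z^j_n(x)=Z^j(x,\xi_n),\qquad Z^j_n(x)-Y_n=X^j(x,\xi_n).$$

Both $Z^j(x,z)$ and $X^j(x,z)$ are affine in $x$ and linear in $z$. A *route* is a maximal directed chain $(j_1,\dots,j_\ell)$ of stations. A *path* $\pi$ ending at $n$ consists of a route and integers $1\le n_0\le\dots\le n_\ell=n$. Its *span* is $n-n_0$, and its *weight* is

$$w_\pi(x):=\sum_{i=1}^{\ell}\Big[Z^{j_i}(x,\xi_{n_{i-1}})+\sum_{n_{i-1}<k\le n_i}X^{j_i}(x,\xi_k)\Big]. \tag{1.3}$$

Unfolding the recursion for departure times gives the familiar formula

$$G_n(x)=\max\{w_\pi(x):\pi\text{ ends at }n\}. \tag{1.4}$$

It defines $G_n$ as a convex function on $\mathbb R^m$. The following assumptions hold throughout the paper.

**(A1)** The vectors $\xi_n$ are i.i.d. and bounded, with mean $\mu$. Interarrival times, and service times for $x\in S$, are nonnegative.

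**(A2)** The set $S$ is nonempty, compact and convex, $\psi$ is finite and convex on a neighborhood of $S$, and $X^j(x,\mu)<0$ for all $j$ and all $x\in S$.

**Example 1.1** A production line consists of $J$ stations in series. Customer $n$ brings an amount $U_n^j$ of work to station $j$, bounded away from zero, and $Z_n^j(x)=U_n^jx_j$. The decision variables are the reciprocal speeds of the machines.

**Example 1.2** Take a single server with deterministic service time $Z_n(x)=x$ and discrete interarrival times. Shapiro and Wardi [20] discovered that for simple queues with deterministic service, $f$ can fail to be differentiable on a dense set.

Shapiro [18] presents the queue as one of three motivating examples, and recalls this pathology. The theory of optimal solutions developed there needs a twice differentiable objective, and the queue is not taken up again. For two-stage linear programs, [18] describes two regimes. Continuous distributions lead to limit laws at the rate $N^{-1/2}$. For a finite distribution and a unique solution, $P(\hat x_N\ne x_0)$ decays exponentially (Shapiro and Homem-de-Mello [19]). Recent nonsmooth limit theory, such as [7, 8], concerns independent samples.

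We determine what replaces these two regimes in steady state.

- The random function $\hat f_N$ satisfies a large deviations principle with speed $\sqrt N$ (Theorem 3.3).
- For finitely supported inputs, a polytope $S$ and $\psi(x)=c^Tx$, the true solution is sharp unless $c$ lies in a closed set of dimension at most $m-1$ (Theorem 4.1).
- A sharp solution is eventually found exactly. Under the nondegeneracy condition (A3) of Section 4, $N^{-1/2}\ln P(\hat x_N\neq x_0)\to-\gamma$, with $\gamma$ given by a variational formula. It is finite if some feasible point shortens all service times (Theorem 4.3). A sufficiently long fixed window gives an exponential rate instead (Theorem 4.4).
- In Example 1.2, with bounded lattice arrivals and a linear or positively curved cost, we find the behavior of $\hat x_N$ at every interior solution (Theorem 5.2). Exact convergence, normal limits, a two-point limit at the rate $1/\ln N$, and absence of any limit law all occur.

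The closest earlier results concern one time average of one queue at a fixed parameter. Duffy and Meyn [10] studied its anomalous upper deviations. The speed $\sqrt N$ was established for the $M/M/1$ queue by Blanchet, Glynn and Meyn [6], and for reflected random walks by Bazhba, Blanchet, Rhee and Zwart [5]. The mechanism, an overload lasting for about $\sqrt N$ customers, is theirs. They allow unbounded inputs, so Theorem 3.3 does not contain their results. We know of no corresponding theorem for networks or for optimal solutions.

## 2 The method of finite windows

Fix a compact convex set $S^+$ containing $S$ in its interior, and $\rho>0$, such that $X^j(x,\mu)\le-2\rho$ on $S^+$. Let $\|g\|_\infty$ be the sup-norm on $S^+$, and let $\|g\|_{1,\infty}$ be the sum of this norm and the Lipschitz constant of $g$. For a fixed $x_0\in S$ and a difference $g$ of convex functions, put

$$\|g\|_{x_0}:=\|g\|_\infty+\sup_{\|d\|\le1}|g'(x_0;d)|\ \le\ \|g\|_{1,\infty},$$

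where $g'(x_0;d)$ is the directional derivative. The letter $C$ denotes constants, changing from line to line, which depend only on the data of the problem.

Let $G_n^L$ be the maximum in (1.4) over paths of span at most $L$, so that $G_n^\infty=G_n$. It depends only on the inputs with indices from $n-L$ to $n$. Define

$$\hat f_N^L:=N^{-1}\sum_{n\le N}G_n^L,\qquad f^L:=\mathbb E\,G_n^L\quad(n>L).$$

Since $\mathbb E\,G_n=f^{n-1}$, the steady state mean $f$ is the increasing limit of the functions $f^L$.

Call an interval of integers $(a,b]$ *bad* if

$$\max_{a<k\le b}\Big\|\sum_{a<i\le k}(\xi_i-\mu)\Big\|>\eta(b-a).$$

We fix $\eta>0$ so small that, when $(a,b]$ is not bad, the $X$-terms of any path from $n_0=a$ to $n=b$ add up to at most $-\rho(b-a)$ on $S^+$. By Hoeffding's maximal inequality there is $\beta>0$ with

$$P\big((a,b]\text{ is bad}\big)\le Ce^{-2\beta(b-a)}. \tag{2.1}$$

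Disjoint intervals are bad independently. Let $R_n^L$ be the largest $k\le\min(L,n)$ for which $(n-k,n]$ is bad, or zero if there is none. Put $R_n:=R_n^\infty$.

**Lemma 2.1** *There is $k_0$ such that, for $k_0\le K\le L\le\infty$ with $K$ finite,*

$$\|G_n^L-G_n^K\|_{1,\infty}\le CR_n^L\,\mathbf 1\{R_n^L>K\},\qquad \|f-f^K\|_{1,\infty}\le Ce^{-\beta K}. \tag{2.2}$$

**Proof.** A path of span $k$ has $\|w_\pi\|_{1,\infty}\le C(k+1)$. If $(n-k,n]$ is not bad, its weight is at most $C-\rho k$. For $k>k_0$, with $k_0$ large, this is below the weight of every path of span zero. Hence $G_n^L=G_n^{\max(K,R_n^L)}$ on $S^+$, which gives the first bound. The second follows by taking expectations and using (2.1). ∎

**Lemma 2.2** (a) *For every $\varepsilon>0$ and all sufficiently large $K$, the following holds for all $N$ and all finite $L\ge K$:*

$$P\Big(\sum_{n\le N}R_n^L\mathbf 1\{R_n^L>K\}\ge\varepsilon N\Big)\le e^{-\beta\varepsilon N/(6L)}.$$

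(b) *If $B$ is the union of all bad intervals in $(0,N]$ longer than $L$, then*

$$P(|B|\ge s)\le\exp\big(-\beta s/3+CNe^{-\beta L}\big).$$

**Proof.** Let $h\ge0$ be a function of the length, and let $M_h$ be the largest value of $\sum_\Delta h(|\Delta|)$ over families of disjoint bad intervals $\Delta\subset(0,N]$. Expanding $\prod_\Delta\big(1+(e^{h(|\Delta|)}-1)\big)$ shows that

$$e^{M_h}\le\sum_{\mathcal D}\prod_{\Delta\in\mathcal D}(e^{h(|\Delta|)}-1)\mathbf 1\{\Delta\text{ is bad}\},$$

where $\mathcal D$ runs over all families of disjoint intervals. By independence and (2.1),

$$\mathbb E\,e^{M_h}\le\exp\Big(CN\sum_k(e^{h(k)}-1)e^{-2\beta k}\Big). \tag{2.3}$$

From any finite family of intervals we can select disjoint ones greedily, in order of decreasing length. Every interval of the family then lies in the threefold enlargement of a selected interval that is at least as long.

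For (a), apply this to the intervals $(n-R_n^L,n]$ with $R_n^L>K$. The sum in (a) is at most $3\sum|\Delta|^2$, taken over the selected intervals. Let $h(k)=\beta k^2/L$ for $K<k\le L$, and $h(k)=0$ otherwise. Since $e^{h(k)}-1\le h(k)e^{\beta k}$, the exponent in (2.3) is at most $\beta\varepsilon N/(6L)$ for large $K$. The event in (a) implies $M_h\ge\beta\varepsilon N/(3L)$, and Markov's inequality applies.

For (b), use $|B|\le3\sum|\Delta|$ and $h(k)=\beta k\mathbf 1\{k>L\}$. ∎

**Proposition 2.3** *For every $x_0\in S$ and $\varepsilon>0$ there are positive constants $K$, $C_\varepsilon$, $c_\varepsilon$ such that*

$$P\big(\|\hat f_N^L-f\|_{x_0}>\varepsilon\big)\le C_\varepsilon e^{-c_\varepsilon N/L}\qquad\text{for all }N\text{ and }K\le L<\infty. \tag{2.4}$$

**Proof.** Write

$$\hat f_N^L-f=(\hat f_N^L-\hat f_N^K)+(\hat f_N^K-f^K)+(f^K-f).$$

For a large fixed $K$, Lemmas 2.1 and 2.2(a) take care of the first and third terms.

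The variables $G_n^K(x)$ and $(G_n^K)'(x_0;d)$, $\|d\|\le 1$, are bounded, and Lipschitz in $x$ and $d$ respectively, with constant $C(K+1)$. For $n>K$ their means are $f^K(x)$ and $(f^K)'(x_0;d)$, and they are independent along each residue class modulo $K+1$. Hoeffding's inequality on a finite net of points $x$ and $d$ bounds the probability that the middle term exceeds $\varepsilon/3$ by a quantity exponentially small in $N$. ∎

For limit distributions we need a mean square version of this approximation.

**Lemma 2.4** *As $K\to\infty$,*

$$N^{1/2}\big[(\hat f_N-f)'(x;d)-(\hat f_N^K-f^K)'(x;d)\big]\to0\quad\text{in }L^2,$$

*uniformly in $N$, $x\in S$ and $\|d\|\le1$.*

**Proof.** For $k>k_0$ put $D_n^k:=(G_n^k-G_n^{k-1})'(x;d)$. These variables form a $k$-dependent sequence in $n$. They are bounded by $Ck$, and vanish unless $n>k$ and $(n-k,n]$ is bad. For $n>k$ their mean is $e_k:=(f^k-f^{k-1})'(x;d)$. By (2.1),

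$$\Big\|N^{-1/2}\sum_{n\le N}(D_n^k-e_k)\Big\|_{L^2}\le C(2k+1)^{1/2}ke^{-\beta k}+k|e_k|\le Ck^2e^{-\beta k}.$$

Sum over $k>K$. ∎

## 3 Large deviations of the approximating functions

Let $\Lambda^*(z):=\sup_\theta\{\theta^Tz-\ln\mathbb E\,e^{\theta^T\xi_1}\}$. A *trajectory* is a Lipschitz function $\varphi$ from some interval $[0,\tau]$ into the input space, with $\varphi(0)=0$. Its *action* is

$$I(\varphi):=\int_0^\tau\Lambda^*(\dot\varphi(t))\,dt .$$

We use Mogulskii's theorem [9, Theorem 5.1.2]. It says that the linearly interpolated partial sums of the $\xi_n$, with time and space both divided by $\lambda$, satisfy on any fixed interval a large deviations principle in the sup-norm as $\lambda\to\infty$, with speed $\lambda$ and good rate function $I$.

The fluid analogue of (1.4) and its *area* are

$$\Gamma_\varphi(t,x):=\max\sum_{i=1}^\ell X^{j_i}\big(x,\varphi(t_i)-\varphi(t_{i-1})\big),\qquad A_\varphi(x):=\int_0^\tau\Gamma_\varphi(t,x)\,dt. \tag{3.1}$$

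The maximum is over *fluid paths*, that is, routes together with times $0\le t_0\le\dots\le t_\ell=t$. Both functions are nonnegative and convex in $x$. On $S^+$, the function $\Gamma_\varphi$ is Lipschitz in $\varphi$ for the sup-norm.

Let $\Gamma^s_\varphi$ be the same maximum restricted to $t_0\ge s$. A fluid path splits into the two paths with times $\min(t_i,s)$ and $\max(t_i,s)$. Therefore

$$\Gamma^s_\varphi(t,x)\le\Gamma_\varphi(t,x)\le\Gamma_\varphi(s,x)+\Gamma_\varphi^s(t,x),\qquad s\le t. \tag{3.2}$$

Let $\varphi_N$ interpolate linearly the values $\varphi_N(n/\sqrt N)=N^{-1/2}(\xi_1+\dots+\xi_n)$. Rounding the times of a path gives

$$\big\|G_n-\sqrt N\,\Gamma_{\varphi_N}(t,\cdot)\big\|_\infty\le C\qquad\text{if }|t\sqrt N-n|\le1. \tag{3.3}$$

**Lemma 3.1** *The set of times $t$ at which $\Gamma_\varphi(t,\cdot)$ is not identically zero on $S^+$ has measure at most $CI(\varphi)$. Moreover, $\|A_\varphi\|_{1,\infty}\le C_0I(\varphi)^2$ for a constant $C_0$.*

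**Proof.** The function $\Lambda^*$ has a bounded domain and is bounded away from zero outside any neighborhood of $\mu$. Hence $X^j(x,z)\le-\rho+C\Lambda^*(z)$ on $S^+$. A fluid path of nonnegative weight therefore satisfies

$$t-t_0\le C\int_{t_0}^t\Lambda^*(\dot\varphi(u))\,du .$$

The first assertion follows from the Hardy–Littlewood maximal inequality. The same bound shows that only spans up to $CI(\varphi)$ matter in (3.1). Thus $\|\Gamma_\varphi(t,\cdot)\|_{1,\infty}\le CI(\varphi)$, and the second assertion follows by integration. ∎

Let $\mathcal A$ be the closure in $C(S^+)$ of $\{A_\varphi:I(\varphi)\le1\}$. It contains zero and is compact by Lemma 3.1. Replacing $\varphi(t)$ by $r\varphi(t/r)$ multiplies the action by $r$ and the area by $r^2$. So $r^2\mathcal A$ is the closure of $\{A_\varphi:I(\varphi)\le r\}$.

The next proposition separates the contribution of long overloads. Truncating at the level $\delta\sqrt N$ is a classical device for sums with stretched exponential tails [14]. Here it has to control derivatives as well as values.

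**Proposition 3.2** *For every $x_0\in S$ and $r,\varepsilon>0$ there are random convex functions $H_N$ such that*

$$\|\hat f_N-f-H_N\|_{x_0}\le\varepsilon\qquad\text{and}\qquad\min_{A\in r^2\mathcal A}\|H_N-A\|_\infty\le\varepsilon \tag{3.4}$$

*outside an event of probability at most $e^{-(r-o(1))\sqrt N}$.*

**Proof.** Let $\delta>0$ be small, $L:=\lfloor\delta\sqrt N\rfloor$ and $M:=3r/\beta$. The constants $C$ below do not depend on $\delta$, and $N$ is large. With $B$ as in Lemma 2.2(b), put

$$H_N:=N^{-1}\sum_{n\in B}G_n.$$

By that lemma we may assume that $|B|\le M\sqrt N$. For $n\notin B$ we have $G_n=G_n^L$ on $S^+$, so

$$\hat f_N-H_N=\hat f_N^L-N^{-1}\sum_{n\in B}G_n^L .$$

The last term has $\|\cdot\|_{1,\infty}$-norm at most $CM\delta$. By (2.4), $\|\hat f_N^L-f\|_{x_0}\le\varepsilon/2$ except with probability $O(\exp(-c_{\varepsilon/2}\sqrt N/\delta))$. This proves the first inequality for small $\delta$.

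The set $B$ consists of $k\le M/\delta$ maximal runs $(a_i,b_i]$. There are at most $(N+1)^{2M/\delta}$ possibilities for it. For each deterministic possibility, list the inputs with indices in that set and complete the list to length $\lceil M\sqrt N\rceil$ by independent copies. This list is i.i.d. By Mogulskii's theorem, its scaled partial sums lie within $\delta$ of a trajectory of action at most $r$, except with probability at most $e^{-(r-o(1))\sqrt N}$. The bound is the same for all possibilities, so by a union bound we may assume that the conclusion holds for $B$ itself.

Cut this trajectory at the ends of the runs. We obtain trajectories $\chi_i$ on $[0,\tau_i]$, where $\tau_i=(b_i-a_i)/\sqrt N$, with $\sum_iI(\chi_i)\le r$. Each lies within $2\delta$ of the corresponding increment of $\varphi_N$.

For $n\notin B$ we have $\|G_n\|_\infty\le C\delta\sqrt N$. By (3.3), $\Gamma_{\varphi_N}$ is therefore at most $C\delta$ at the beginning of every run, and at the end of every run except possibly the last. Now (3.2) and (3.3) give

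$$\Big\|H_N-\sum_iA_{\chi_i}\Big\|_\infty\le CM\delta,\qquad\|\Gamma_{\chi_i}(\tau_i,\cdot)\|_\infty\le C\delta\quad(i<k).$$

For $i<k$, prolong $\chi_i$ with velocity $\mu$. This adds no action, and

$$\Gamma_{\chi_i}(\tau_i+s,x)\le[\Gamma_{\chi_i}(\tau_i,x)-2\rho s]_+ .$$

After a time $C\delta$ the function $\Gamma_{\chi_i}$ vanishes on $S^+$, and the area has grown by at most $C\delta^2$. Concatenate the prolonged trajectories into a single trajectory $\varphi$. By (3.2) their areas add. Thus $I(\varphi)\le r$ and

$$\|H_N-A_\varphi\|_\infty\le CM\delta+Ck\delta^2\le CM\delta.$$

This is at most $\varepsilon$ for small $\delta$. ∎

**Theorem 3.3** *Suppose that* (A1) *and* (A2) *hold. Then $\hat f_N$ satisfies the large deviations principle in $C(S^+)$ with speed $\sqrt N$ and good rate function*

$$\mathcal I(g):=\inf\{r>0:\ g-f\in r^2\mathcal A\}. \tag{3.5}$$

*That is, for closed $\mathcal C$ and open $\mathcal O$,*

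$$\limsup_{N\to\infty}\frac{\ln P(\hat f_N\in\mathcal C)}{\sqrt N}\le-\inf_{\mathcal C}\mathcal I,\qquad\liminf_{N\to\infty}\frac{\ln P(\hat f_N\in\mathcal O)}{\sqrt N}\ge-\inf_{\mathcal O}\mathcal I.$$

**Proof.** The level sets of $\mathcal I$ are the compact sets $f+r^2\mathcal A$. A closed set disjoint from one of them is at a positive distance from it. So the upper bound follows from Proposition 3.2. In particular $\|\hat f_N-f\|_\infty\to0$ in probability.

For the lower bound it suffices to consider neighborhoods of $f+A_\varphi$, where $\varphi$ is a trajectory on $[0,\tau]$ of finite action. Put $N':=N-\lfloor\tau\sqrt N\rfloor$. With probability tending to one,

$$\|\hat f_{N'}-f\|_\infty\le\varepsilon\qquad\text{and}\qquad R_{N'}\le N^{1/4}.$$

Independently of this event, the scaled partial sums of the last $N-N'$ inputs stay within $\varepsilon$ of $\varphi$ with probability at least $e^{-(I(\varphi)+o(1))\sqrt N}$. When both events occur, Lemma 2.1, (3.2) and (3.3) give

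$$N^{-1/2}G_n(x)=\Gamma_\varphi\big((n-N')/\sqrt N,x\big)+O(\varepsilon)+o(1),$$

uniformly in $N'<n\le N$ and $x\in S^+$. Summing over $n$, we obtain $\|\hat f_N-f-A_\varphi\|_\infty\le C(1+\tau)\varepsilon+o(1)$. ∎

The optimal value of (1.2) is a continuous function of $\hat f_N$, so it inherits a large deviations principle. For decisions we have the following.

**Corollary 3.4** (a) *Let $D\subset S$ be nonempty and compact, with $F>F(x_0)$ on $D$. Then, with division by zero read as $+\infty$,*

$$\lim_{N\to\infty}\frac{\ln P\big(\min_D\hat F_N\le\hat F_N(x_0)\big)}{\sqrt N}=-\inf_{x\in D}\left(\frac{F(x)-F(x_0)}{\max_{A\in\mathcal A}[A(x_0)-A(x)]}\right)^{1/2}.$$

(b) *If $F$ is strictly convex on $S$, then $\hat x_N$ satisfies the large deviations principle with speed $\sqrt N$ and rate function $x\mapsto\inf\{\mathcal I(g):x\text{ minimizes }g+\psi\text{ over }S\}$.*

**Proof.** The event in (a) defines a closed set of functions, and its version with strict inequality defines an open set. By (3.5), the infimum of $\mathcal I$ over either set is the displayed infimum.

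In (b), for $A\in r^2\mathcal A$ the function $F+A$ has a unique minimizer $x_A$. Minimizers of functions converging uniformly to $F+A$ converge to $x_A$. So $\hat x_N$ is near $x_A$ whenever $\hat f_N-f$ is near $A$, uniformly over the compact set $r^2\mathcal A$. Both bounds now follow from Theorem 3.3. ∎

For finite $D$, part (a) is the steady state counterpart of the exponential estimates for discrete decision sets in [13].

## 4 Exact convergence and asymptotics of optimal solutions

We say that $x_0$ is *sharp* with modulus $\alpha>0$ if

$$F(x)\ge F(x_0)+\alpha\|x-x_0\|\qquad\text{for all }x\in S. \tag{4.1}$$

Equivalently, $F'(x_0;d)\ge\alpha$ for all unit vectors $d$ in the tangent cone $T_S(x_0)$. A unique solution of a polyhedral problem is always sharp. Our $f$ need not be polyhedral, and in Section 5 it is strictly convex. Sharpness is nevertheless typical.

Suppose that $\xi_1$ takes finitely many values. By (1.3), the weight of a path of span at most $L$ is a sum of at most $L+J$ terms from a fixed finite list of affine functions. Since the order of the terms does not matter, only polynomially many weight functions occur. Let $\mathcal H_L$ be the family of hyperplanes on which two of them, with different gradients, agree. These families increase with $L$, and

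$$|\mathcal H_L|\le CL^{C}. \tag{4.2}$$

Every $G_n^L$, and hence $f^L$, is affine on each cell cut out by $\mathcal H_L$.

**Theorem 4.1** *Suppose that:* (i) *$\xi_1$ takes finitely many values,* (ii) *$S$ is a polytope,* (iii) *$\psi(x)=c^Tx$. Then for every $\alpha\in(0,1/2)$ there is a family of at most $C(\ln(1/\alpha))^{C}$ hyperplanes such that* (1.1) *has a sharp solution with modulus $\alpha$ whenever $c$ is at distance more than $2\alpha$ from all of them.*

*Consequently, the vectors $c$ for which there is no sharp solution form a closed set of Hausdorff dimension at most $m-1$. Outside this set $x_0$ is a locally constant function of $c$.*

**Proof.** By (2.2) we can choose $L\le C\ln(1/\alpha)$ with $\|f-f^L\|_{1,\infty}\le\alpha$. The family $\mathcal H_L$ cuts $S$ into polytopes. By (4.2) their vertices form a set $\mathcal V$ of at most $CL^C$ points. For every $c$, some point of $\mathcal V$ minimizes $f^L(x)+c^Tx$ over $S$. Take the hyperplanes

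$$\{c:\ f^L(v)+c^Tv=f^L(v')+c^Tv'\},\qquad v\ne v'\in\mathcal V.$$

If $c$ is at distance more than $2\alpha$ from all of them, then one vertex $x_0$ is optimal for all cost vectors $c+e$ with $\|e\|\le2\alpha$. Choosing $e$ in the direction of $x_0-x$ gives

$$f^L(x)+c^Tx\ge f^L(x_0)+c^Tx_0+2\alpha\|x-x_0\|,\qquad x\in S.$$

Adding $f-f^L$ yields (4.1).

It follows that a bounded part of the exceptional set can be covered by $O(\alpha^{1-m}(\ln(1/\alpha))^C)$ balls of radius $\alpha$, which gives the bound on the dimension. Finally, a sharp solution remains a sharp solution under small changes of $c$. ∎

We return to general bounded inputs and consider the probability of missing a sharp solution. Define

$$\kappa(d):=\sup\{-A_\varphi'(x_0;d):I(\varphi)\le1\},\qquad\gamma:=\inf_{d\in T_S(x_0),\ \|d\|=1}\left(\frac{F'(x_0;d)}{\kappa(d)}\right)^{1/2}. \tag{4.3}$$

By Lemma 3.1, $0\le\kappa(d)\le C_0$ for unit $d$, so $0<\gamma\le\infty$. By scaling, $-A'_\varphi(x_0;d)\le\kappa(d)I(\varphi)^2$ for every trajectory of finite action.

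As in [19], exact convergence is decided by directional derivatives at $x_0$. These are not continuous in the sup-norm, so Theorem 3.3 does not suffice. The difficulty is that several fluid paths can be optimal at once, while the simulation chooses among them on a finer scale. We resolve it by inserting a few extra customers, which the following condition makes possible.

**(A3)** The origin of $\mathbb R^J$ is an interior point of the convex hull of the support of $\big(X^1(x_0,\xi_1),\dots,X^J(x_0,\xi_1)\big)$.

For a single server this says only that a service time can exceed an interarrival time. In Example 1.1 with independent components, it holds if each service time can fall on both sides of one possible interarrival time.

**Lemma 4.2** *Suppose that* (A3) *holds. There is $s_0>0$ such that, for all $A\in\mathcal A$, unit vectors $d$ and $0<s\le s_0$,*

$$\frac{A(x_0-sd)-A(x_0)}s\le\kappa(d)+Cs .$$

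**Proof.** Put $x_s:=x_0-sd$, which is interior to $S^+$ for small $s$. By convexity and the definition of $\mathcal A$, it suffices to show that

$$-A_\varphi'(x_s;d)\le(\kappa(d)+Cs)\,I(\varphi)^2 \tag{4.4}$$

for every trajectory of finite action.

We first reduce to trajectories of duration $\tau\le CI(\varphi)$. Where $\Gamma_\varphi(t,x_s)=0$, its directional derivative is nonnegative. Consider a component of $\{t:\Gamma_\varphi(t,x_s)>0\}$, with left end $u$, and let $\chi$ be the increment of $\varphi$ over it. On that component, (3.2) gives $\Gamma_\varphi\ge\Gamma^u_\varphi$ for all $x$, with equality at $x_s$. Hence

$$-A_\varphi'(x_s;d)\le\sum_\chi\big(-A_\chi'(x_s;d)\big).$$

By Lemma 3.1 each $\chi$ has duration at most $CI(\chi)$. Also $\sum_\chi I(\chi)^2\le I(\varphi)^2$. So it is enough to prove (4.4) when $\tau\le CI(\varphi)$.

The function $\Lambda^*$ is finite on the relative interior of the convex hull of the support of $\xi_1$. Linear maps carry relative interiors onto relative interiors. By (A3) there are therefore $J+1$ points with finite $\Lambda^*$ whose images under $z\mapsto(X^j(x_0,z))_j$ span a simplex with zero in its interior. Let $z(w)$ be the corresponding affine inverse on that simplex. Then $X^j(x_0,z(w))=w_j$, and both $z(w)$ and $\Lambda^*(z(w))$ are bounded.

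Put $w_j(t):=X^j(x_s,\dot\varphi(t))-X^j(x_0,\dot\varphi(t))$, so that $\|w(t)\|\le Cs$. For a suitable $\lambda=Cs$, the vector $w(t)/\lambda$ lies in the simplex. Define a trajectory on $[0,(1+\lambda)\tau]$ by

$$\tilde\varphi((1+\lambda)t):=\varphi(t)+\lambda\int_0^tz\big(w(u)/\lambda\big)\,du .$$

Its velocity is a convex combination of $\dot\varphi$ and $z(w/\lambda)$. Convexity of $\Lambda^*$ thus gives $I(\tilde\varphi)\le I(\varphi)+C\lambda\tau$. By construction,

$$X^j\big(x_0,\tilde\varphi((1+\lambda)t)\big)=X^j(x_s,\varphi(t))\qquad\text{for all }j\text{ and }t.$$

After the change of time, the optimal fluid paths for $(\tilde\varphi,x_0)$ are therefore exactly those for $(\varphi,x_s)$. The gradients in $x$ of corresponding path weights differ by at most $C\lambda\tau$. The directional derivative of a maximum is the maximum of the directional derivatives over the optimal paths. Consequently

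$$A'_{\tilde\varphi}(x_0;d)\le(1+\lambda)\big[A'_\varphi(x_s;d)+C\lambda\tau^2\big].$$

Hence $-A_\varphi'(x_s;d)\le\kappa(d)I(\tilde\varphi)^2+C\lambda\tau^2$, and (4.4) follows from $\tau\le CI(\varphi)$. ∎

**Theorem 4.3** *Suppose that* (A1) *and* (A2) *hold and that $x_0$ is sharp with modulus $\alpha$. Then*

$$-\gamma\le\liminf_{N\to\infty}\frac{\ln P(\hat x_N\ne x_0)}{\sqrt N}\le\limsup_{N\to\infty}\frac{\ln P(\hat x_N\ne x_0)}{\sqrt N}\le-\sqrt{\alpha/C_0}. \tag{4.5}$$

*In particular, with probability one $\hat x_N=x_0$ for all large $N$. Suppose, further, that* (A3) *holds. Then*

$$\lim_{N\to\infty}N^{-1/2}\ln P(\hat x_N\ne x_0)=-\gamma. \tag{4.6}$$

*In that case $\gamma<\infty$ if some $x\in S$ satisfies $Z^j(x,z)<Z^j(x_0,z)$ for all $j$ and all $z$ in the support of $\xi_1$.*

**Proof.** Let $r>\gamma$. There are a unit vector $d\in T_S(x_0)$ and a trajectory with $I(\varphi)\le r$ such that

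$$F'(x_0;d)+A_\varphi'(x_0;d)<0.$$

So $(F+A_\varphi)(x)<(F+A_\varphi)(x_0)$ for some $x\in S$. If $\hat f_N$ is close enough to $f+A_\varphi$, then $x_0$ is not optimal in (1.2). Theorem 3.3 gives the lower bound.

For the upper bounds, suppose that (3.4) holds and that $\hat x_N\ne x_0$. Let $d$ be the unit vector pointing from $x_0$ to $\hat x_N$. Then $\hat F_N'(x_0;d)\le0$. By (3.4) and convexity of $H_N$, there is $A\in\mathcal A$ such that, for small $s>0$,

$$F'(x_0;d)\le\varepsilon-H_N'(x_0;d)\le\varepsilon+\frac{2\varepsilon}s+r^2\,\frac{A(x_0-sd)-A(x_0)}s. \tag{4.7}$$

The last quotient is at most $C_0$. If $r^2<\alpha/C_0$, then (4.7) is impossible for fixed $s$ and small $\varepsilon$. Proposition 3.2 now gives (4.5), and the Borel–Cantelli lemma gives the almost sure statement.

Assume (A3) and let $r<\gamma$. We have $\kappa(d)\le F'(x_0;d)/\gamma^2$, so (4.7) and Lemma 4.2 imply

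$$(1-r^2/\gamma^2)\,\alpha\le\varepsilon+2\varepsilon/s+Cr^2s.$$

This is impossible if first $s$ and then $\varepsilon$ are chosen small. This proves (4.6).

For the last assertion, (A3) provides $z$ with $\Lambda^*(z)<\infty$ and $X^j(x_0,z)>0$ for all $j$. The trajectory $\varphi(t)=tz$ has $\Gamma_\varphi(t,\cdot)=t\max_j[X^j(\cdot,z)]_+$. Hence $A_\varphi(x)<A_\varphi(x_0)$, and $\kappa$ is positive in the direction of $x-x_0$. ∎

The slow rate in (4.6) comes from the long memory of the simulation, and it can be avoided.

**Theorem 4.4** *Suppose that $x_0$ is sharp, and let $\hat x_N^L$ minimize $\hat f_N^L+\psi$ over $S$. There are positive constants $K$, $C_1$, $c_1$ such that*

$$P(\hat x_N^L\ne x_0)\le C_1e^{-c_1N/L}\qquad\text{for all }N\text{ and }K\le L<\infty .$$

**Proof.** If $\|\hat f_N^L-f\|_{x_0}\le\alpha/2$, then all nonzero feasible directional derivatives of $\hat f_N^L+\psi$ at $x_0$ are positive. Apply Proposition 2.3. ∎

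The variable $G_n^L$ is the sojourn time that customer $n$ would have if customer $n-L$ had found the network empty. This truncation biases the objective, but for $L\ge K$ it does not move the solution. If $K$ is unknown, any $L=L_N\to\infty$ with $L_N=o(\sqrt N)$ makes the error probability decay faster than $e^{-r\sqrt N}$ for every $r$.

For curved costs the solution need not be sharp. The next result shows that with discrete inputs the network then typically contributes noise, but no curvature, to the limit law.

**Theorem 4.5** *Suppose that $\xi_1$ takes finitely many values. There is a set $E\subset S$ of Hausdorff dimension at most $m-1$, not depending on $\psi$, with the following property. Let $x_0\notin E$ be an optimal solution interior to $S$, and let $\psi$ be twice continuously differentiable near $x_0$, with $H:=\nabla^2\psi(x_0)$ positive definite. Then $N^{1/2}(\nabla\hat f_N(x_0)-\nabla f(x_0))\Rightarrow N(0,\Sigma)$ for some matrix $\Sigma$, and*

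$$N^{1/2}(\hat x_N-x_0)\Rightarrow N(0,H^{-1}\Sigma H^{-1}).$$

**Proof.** Let $E$ consist of the points that lie within $e^{-\beta L/4}$ of a hyperplane of $\mathcal H_L$ for infinitely many $L$. The bound on its dimension follows from (4.2).

If $x_0\notin E$, then all $G_n^K$ and $f^K$ are differentiable at $x_0$, and so is $f$ by (2.2). The first limit follows from Lemma 2.4 and the central limit theorem for $K$-dependent sequences [11].

Take $L=\lceil\beta^{-1}\ln N\rceil$. By (2.1), with probability tending to one $R_n\le L$ for all $n\le N$. Then $\hat f_N=\hat f_N^L$ is affine on a ball around $x_0$ with radius of order $N^{-1/4}$. We have $\nabla f(x_0)+\nabla\psi(x_0)=0$. By the inverse function theorem, with probability tending to one the equation $\nabla\psi(x)+\nabla\hat f_N(x_0)=0$ has a solution

$$x=x_0-H^{-1}\big(\nabla\hat f_N(x_0)-\nabla f(x_0)\big)+o_p(N^{-1/2})$$

inside that ball. It is a strict local minimizer of the convex function $\hat F_N$, and therefore equals $\hat x_N$. ∎

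## 5 The single server example and a discussion

In Example 1.2 the exceptional cases can be analyzed as well. Let $Y_1$ take finitely many integer values, whose differences have greatest common divisor one. Let $S$ be a compact interval lying strictly between the smallest of these values and $\mathbb EY_1$. We assume that $x_0$ is interior to $S$ and that $\psi$ is twice continuously differentiable.

In this section $\Lambda^*$ is the Cramér transform of $Y_1$. It is smooth, positive and decreasing on $S$, and we put $\Lambda_0:=\Lambda^*(x_0)$. Subscripts $+$ and $-$ denote right and left derivatives.

Spitzer's formula [1] gives $f(x)=x+\sum_{n\ge1}n^{-1}\mathbb E[nx-T_n]_+$. The second derivative of $f$ is thus the purely atomic measure

$$\nu(\cdot)=\sum_{n\ge1}P(T_n/n\in\cdot\,).$$

By the local large deviations theorem [15], $P(T_n=p)\asymp n^{-1/2}e^{-n\Lambda^*(p/n)}$, uniformly for large $n$ and $p/n\in S$. Summing over multiples of a reduced fraction $p/q\in S$ gives

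$$\nu(\{p/q\})\asymp q^{-1/2}e^{-q\Lambda^*(p/q)}. \tag{5.1}$$

So $f$ is strictly convex on $S$, and its kinks are exactly the rationals. If all fractions in an interval $W\subset S$ have denominators at least $Q$, then Chernoff's bound gives

$$\nu(W)\le C\exp\big(-Q\inf\nolimits_W\Lambda^*\big). \tag{5.2}$$

Let $\bar x(s)$ be the minimizer of $F(x)-sx$ over $S$. It is continuous and nondecreasing. For linear $\psi$, Theorem 4.1 shows that it is locally constant outside a set of dimension zero. It is then a complete devil's staircase, of the kind known from the models of Aubry [2].

The following representation adapts Smirnov's treatment of sample quantiles [21]. We write $\zeta$ for a standard normal variable.

**Lemma 5.1** *There are $\sigma_+,\sigma_->0$, equal to a common value $\sigma$ if $x_0$ is irrational, such that for $\tilde\zeta:=\sigma_+[\zeta]_+-\sigma_-[-\zeta]_+$,*

$$\sup_{x}\Big|P(\hat x_N\le x)-P\big(\bar x(N^{-1/2}\tilde\zeta)\le x\big)\Big|\to0. \tag{5.3}$$

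**Proof.** The right derivative of $G_n$ at $x_0$ is one plus the largest optimal span. The left derivative is one plus the smallest. As a sequence in $n$, each consists of i.i.d. cycles $1,2,\dots,\theta_\pm$. Here $\theta_+$ is the strict and $\theta_-$ the weak descending ladder time of the random walk with steps $x_0-Y_i$.

These times have exponential moments. They are unbounded, since $P(Y_1<x_0)>0$. The regenerative central limit theorem [1] gives

$$N^{1/2}(\hat f_N-f)'_\pm(x_0)\Rightarrow N(0,\sigma_\pm^2),\qquad\sigma_\pm^2=\frac{\mathbb E\big[\big(\tfrac12\theta_\pm(\theta_\pm+1)-f'_\pm(x_0)\theta_\pm\big)^2\big]}{\mathbb E\,\theta_\pm}>0.$$

The centering is identified by Lemma 2.4. For irrational $x_0$ we have $\theta_+=\theta_-$.

Let $x_N\to x_0$ be deterministic. The functions $G_n^K$ have kinks only at fractions with denominator at most $K$. By Lemma 2.4, the variable $N^{1/2}(\hat f_N-f)'_+(x_N)$ therefore has the limit $N(0,\sigma_+^2)$ if $x_N\ge x_0$, and the limit $N(0,\sigma_-^2)$ if $x_N<x_0$. By convexity,

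$$\{(\hat F_N)'_+(x_N)>0\}\subset\{\hat x_N\le x_N\}\subset\{(\hat F_N)'_+(x_N)\ge0\}.$$

On the other hand, $\bar x(s)\le x_N$ if and only if $s\le F'_+(x_N)$. So the difference in (5.3) tends to zero along $x_N$. Away from $x_0$ it tends to zero because both variables converge to $x_0$ in probability. ∎

We say that $\hat x_N$ *has no limit law* if there are no constants $\tau_N>0$ for which $\tau_N(\hat x_N-x_0)$ converges in distribution to a limit other than zero.

**Theorem 5.2** *Under the assumptions of this section the following hold.*

(i) *If $F'_-(x_0)<0<F'_+(x_0)$, then $x_0$ is rational and*

$$\lim_{N\to\infty}N^{-1/2}\ln P(\hat x_N\ne x_0)=-\Lambda_0\sqrt{2|F'_-(x_0)|}.$$

(ii) *Let $x_0=p/q$ in lowest terms, and $F'_+(x_0)=0$. If $\psi''(x_0)>0$, then $N^{1/2}(\hat x_N-x_0)\Rightarrow\sigma_+[\zeta]_+/\psi''(x_0)$. If $\psi$ is linear, then*

$$(\ln N)(\hat x_N-x_0)\Rightarrow(2\Lambda_0/q)\,\mathbf 1\{\zeta>0\}.$$

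*If instead $F'_-(x_0)=0$, the same limits hold for $x_0-\hat x_N$, with $\sigma_-$ in place of $\sigma_+$.*

(iii) *Let $x_0$ be irrational, with continued fraction convergents $p_k/q_k$, and let $\psi''(x_0)>0$. If*

$$q_k^{1/2}\,q_{k+1}\,e^{-\Lambda_0q_k}\to0, \tag{5.4}$$

*then $N^{1/2}(\hat x_N-x_0)\Rightarrow N(0,\sigma^2/\psi''(x_0)^2)$. If* (5.4) *fails, then $\hat x_N$ has no limit law.*

(iv) *Let $x_0$ be irrational and $\psi$ linear. Then $\hat x_N$ has no limit law. Moreover, for some $\varepsilon>0$, $P\big(|\hat x_N-x_0|\ge\varepsilon(\ln N)^{-2}\big)\to1$ along a subsequence.*

**Proof.** (i) The solution is sharp and (A3) holds, so we only need to compute (4.3). We have $\kappa(1)=0$, because $A_\varphi$ is nondecreasing.

The quantity $-\Gamma_\varphi'(t,x_0;-1)$ is the smallest optimal span. It vanishes where $\Gamma_\varphi(t,x_0)=0$. A component of $\{t:\Gamma_\varphi(t,x_0)>0\}$ of length $\tau_i$ contributes at most $\tau_i^2/2$ to its integral. On such a component the mean fluid interarrival time is at most $x_0$. By Jensen's inequality the action spent there is at least $\tau_i\Lambda_0$. Hence $\kappa(-1)\le1/(2\Lambda_0^2)$.

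Trajectories with a constant interarrival time $y<x_0$ and duration $1/\Lambda^*(y)$ approach this bound as $y\uparrow x_0$. Now apply (4.6).

(ii) A fraction $p'/n$ in $(x_0,x_0+u]$ satisfies $1/(qn)\le u$. Conversely, the equation $p'q-pn=1$ has a solution with $1/(qu)\le n\le1/(qu)+q$. By (5.1) and (5.2),

$$\ln\nu\big((x_0,x_0+u]\big)\sim-\Lambda_0/(qu),\qquad u\downarrow0.$$

It follows that, as $s\downarrow0$, we have $\bar x(s)-x_0\sim s/\psi''(x_0)$ in the curved case, and $\bar x(s)-x_0\sim\Lambda_0/(q\ln(1/s))$ in the linear case. For small $s<0$ we have $\bar x(s)=x_0$, since $x_0$ is a kink. Lemma 5.1 gives both limits. The other side is treated in the same way.

For (iii) and (iv), put

$$r_k:=p_k/q_k,\qquad\delta_k:=|x_0-r_k|,\qquad\omega_k:=\nu(\{r_k\}).$$

We use the following facts from [12]. The convergents alternate around $x_0$, and

$$\frac1{2q_kq_{k+1}}<\delta_k<\frac1{q_kq_{k+1}}.$$

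In particular $\delta_{k+2}<\delta_k/2$. Any other reduced fraction $p/q$ is at distance at least $1/(2q^2)$ from $x_0$.

By (5.1), $\omega_k\asymp q_k^{-1/2}e^{-\Lambda_0q_k}$. So (5.4) says exactly that $\omega_k/\delta_k\to0$. A fraction $p/q$ closer to $x_0$ than $r_k$ satisfies $1/(qq_k)<2\delta_k$, and hence $q>q_{k+1}/2$. By (5.2), for some $c_2>0$,

$$\nu\big((x_0-\delta_k,x_0+\delta_k)\big)\le Ce^{-c_2q_{k+1}}. \tag{5.5}$$

(iii) Assume (5.4). The convergents within distance $u$ of $x_0$ have total mass

$$\sum_{\delta_k\le u}\omega_k=o(1)\sum_{\delta_k\le u}\delta_k=o(u).$$

The other fractions within that distance have denominators at least $(2u)^{-1/2}$, so by (5.1) their total mass is also $o(u)$. Thus $F'_+(x_0+u)=\psi''(x_0)u+o(|u|)$, and Lemma 5.1 gives the normal limit.

Now let (5.4) fail. Along $N_k:=q_{k+1}^6$ we have $N_k^{-1/2}=o(\delta_k)$. By (5.5), for every real $u$,

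$$N_k^{1/2}F'_+\big(x_0+uN_k^{-1/2}\big)\to\psi''(x_0)u.$$

So the normal limit still holds along this subsequence. By the convergence of types theorem, any nonconstant limit of $\tau_N(\hat x_N-x_0)$ would be normal. The largest atom of $\hat x_N$ would then tend to zero.

However, there is a subsequence of indices $k$ with $\delta_k=O(\omega_k)$. The interval $[F_-'(r_k),F_+'(r_k)]$ has length $\omega_k$. By (5.5) it lies at distance $O(\delta_k)$ from zero. The function $\bar x$ equals $r_k$ on this interval. For $N=\lceil\omega_k^{-2}\rceil$, Lemma 5.1 therefore shows that $P(\hat x_N=r_k)$ stays bounded away from zero. This is a contradiction.

A nonzero constant limit is impossible as well, because $P(\hat x_N\le x_0)\to1/2$.

(iv) Suppose that $\tau_N(\hat x_N-x_0)$ has a nonzero limit. By Lemma 5.1 and convergence of quantiles, the nondecreasing functions

$$z\mapsto\tau_N\big(\bar x(\sigma zN^{-1/2})-x_0\big)$$

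converge to a finite nondecreasing function $g$ at its continuity points. Moreover $g(z_0)\ne0$ at some continuity point $z_0\neq0$. We treat $z_0>0$; the other case is symmetric.

Consider the convergents $r_k>x_0$, and put

$$s_k:=F_+'(r_k)\ge\omega_k,\qquad s_k':=F_+'(r_k+\delta_k/2).$$

Fractions in $(r_k,r_k+\delta_k/2]$ have denominators above $2q_{k+1}$. By (5.2), $s_k'-s_k=o(\omega_k)$, so $s'_k/s_k\to1$.

Choose $N_k$ with $\sigma z_0N_k^{-1/2}\sim s_k$. By monotonicity, and by continuity of $g$ at $z_0$, both $\tau_{N_k}(\bar x(s_k)-x_0)$ and $\tau_{N_k}(\bar x(s_k')-x_0)$ tend to $g(z_0)$. But these numbers are $\tau_{N_k}\delta_k$ and $\tfrac32\tau_{N_k}\delta_k$, a contradiction.

Finally take $N_k:=\lceil e^{c_2q_{k+1}}\rceil$. By (5.5) and Lemma 5.1, $P(|\hat x_{N_k}-x_0|<\delta_k)\to0$. Since $\delta_k>1/(2q_{k+1}^2)\ge\tfrac12c_2^2(\ln N_k)^{-2}$, the last assertion follows. ∎

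Condition (5.4) holds if $\limsup_kq_k^{-1}\ln q_{k+1}<\Lambda_0$, and fails if this upper limit exceeds $\Lambda_0$. Asymptotic normality is thus decided by comparing two exponents. One measures how well $x_0$ is approximated by rationals, and the other how quickly long busy periods become improbable. A threshold of the same form, with a Lyapunov exponent in place of $\Lambda_0$, occurs in the spectral theory of the almost Mathieu operator [3].

Some questions remain open. Boundedness of the inputs is used in (3.3) and in the fluid approximation, so exponential service times are not covered. Networks with blocking or feedback do not have the representation (1.3)–(1.4). Without (A3) we have only the bounds (4.5). For networks, Theorem 4.5 gives a sufficient condition for normality, but we have no necessary and sufficient condition like (5.4).
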